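# A Short Derivation of the Age of Information in Ultra-Dense IoT Systems with Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, a short proof is given of the main theorem of Zhou and Saad on the average age of information (AoI) of a device that uses carrier sense multiple access (CSMA) over noisy channels. As in their theorem, arrivals are Poisson, service times are exponential, transmissions succeed independently with positive probability, and the other devices act through a constant, positive effective waiting rate. The original proof solves six linear systems, one for each combination of three feedback policies and two preemption schemes. Here, all six expressions follow from a count of mean holding times and one scalar linear equation. An elementary proof is also given that, for $N$ devices and a fixed number of devices per channel, the stationary distribution of a device and the resulting AoI expressions are within $O(1/N)$ of their mean-field limits.

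**Index Terms.** Internet of things, age of information, CSMA, renewal process, mean field.

## I. Introduction

A receiver in an Internet of Things (IoT) monitoring system needs recent information about the process that it follows. The *age of information* (AoI), which is the time since the newest delivered packet was generated, measures how well this need is met [1]. In a dense network, a packet may wait for a channel, be replaced by a newer packet, or be lost to noise. Zhou and Saad [2] studied these effects together under carrier sense multiple access (CSMA). Their main result, [2, Theorem 1], gives the average AoI in closed form for three policies that govern failed transmissions, each with and without preemption in service.

The methods available for such a calculation fall into two groups. The first works with a Markov chain and linear algebra. It includes the stochastic hybrid systems (SHS) method of Yates and Kaul [3], the Palm calculus and time reversal of Rizk and Le Boudec [4], and absorbing Markov chains, as used in [5]. The proof in [2] belongs to this group. It invokes the SHS theorem, builds six chains with reset maps, and solves a system in six unknowns for each.

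The second group studies the AoI between consecutive deliveries. Inoue *et al.* [6] express the law of the AoI through those of the delay and the peak AoI. Kavitha, Altman, and Saha [7] and Akar *et al.* [8] use renewal arguments for servers without a buffer. The closest work is an earlier paper of Zhou and Saad [9], which treats the present model with error-free channels by computing conditional densities separately for the two preemption schemes.

With noisy channels, a random number of failures separates two deliveries, and the delivered packet may have arrived during any of the attempts. Packet drops and feedback are the reasons given in [2] for turning to SHS. We know of no other proof of that theorem.

Our contribution is a proof of the whole theorem that uses only the Markov property and the strong law of large numbers. It rests on three observations.

- Retransmitting without releasing the channel is the same as using a slower, error-free channel.
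- The mean times to the next delivery from the three device states differ by mean holding times. This gives the second moment of the time between deliveries with no equation to solve.
- One transmission attempt acts on the mean age of the packet by an affine map. Since the number of attempts is geometric, the mean age at delivery satisfies one scalar linear equation.

The proof needs no matrices, transforms, densities, or balance equations. Its general tools are known. The renewal formula (2) below, with its proof by even and odd cycles, is in [7]. The identity (8) is the second-order case of Kac's moment formula [10]. Looking backward from a delivery to find the age of the packet is done in [4]. What we add is the reduction of all six cases to the two short calculations in Appendix A.

We also give a direct proof of the mean-field approximation in [2, Theorems 2 and 3]. It uses the fact that the generator has mean zero in steady state, as Ying [11] and Gast [12] do. An explicit quadratic function takes the place of their general theorems.

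Section II recalls the model. Sections III and IV treat the average AoI and the mean-field limit, and Section V concludes. The proofs of the two theorems are completed in the Appendix.

## II. System Model

We use the model of [2]. There are $N$ identical devices and $M=N/\gamma$ channels. Packets reach each device as a Poisson process of rate $\lambda>0$. A transmission lasts an exponential time of rate $\mu>0$ and succeeds with probability $p\in(0,1]$. Arrivals, timers, and transmission outcomes are independent. For $p=0$, nothing is delivered and the average AoI is infinite.

### A. CSMA-Type Random Channel Access

A device is idle ($I$), waiting ($W$), or in service ($S$). An arrival takes it from $I$ to $W$. It moves from $W$ to $S$ on obtaining a channel, and it returns to $I$ after a successful transmission. After a failure, there are three policies:

- *Policy (I):* The device gives up the packet and goes to $I$.
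- *Policy (W):* The device keeps the packet and goes to $W$.
- *Policy (S):* The device keeps the packet and transmits again from $S$.

In state $W$, an arrival always replaces the packet held by the device. In state $S$, it does so under the scheme *with preemption* (WP), and it is discarded under the scheme *without preemption* (WOP).

### B. State Transitions of Each IoT Device

Let $\boldsymbol X(t)=(X_I(t),X_W(t),X_S(t))$ be the fractions of devices in the three states. A waiting device enters service at rate $w(1-\gamma X_S(t))$, where $w>0$ is the backoff rate.

As in [2], analyzing a device *under a given stationary distribution* $\boldsymbol\pi=(\pi_I,\pi_W,\pi_S)$ means fixing this rate at the *effective waiting rate*

$$k\triangleq w(1-\gamma\pi_S)>0 .$$

The idle periods, waiting periods, and transmissions of the device are then exponential with rates $\lambda$, $k$, and $\mu$.

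### C. Average AoI Metric

The AoI $\Delta(t)$ is the age at time $t$ of the newest packet delivered by the device. Its average is

$$\bar\Delta\triangleq\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt. \tag{1}$$

## III. Average AoI Analysis

In this section, $\boldsymbol\pi$ is given. We first recall the renewal formula for the average AoI, and we then apply it to all policies and schemes together.

### A. Preliminaries on Renewal Cycles

Each delivery leaves the device idle and empty, so the deliveries cut time into independent, identically distributed (i.i.d.) *cycles*. The time before the first delivery is almost surely finite and does not affect (1). Let $Y_n$ be the length of cycle $n$, and let $T_n$ be the age of the packet delivered at its end. That packet arrived during the cycle, so $T_n\le Y_n$. We write $(Y,T)$ for a generic pair.

The area under $\Delta(t)$ in cycle $n$ is $T_{n-1}Y_n+Y_n^2/2$, and $T_{n-1}$ is independent of $Y_n$. The areas with even $n$ are i.i.d., and so are those with odd $n$. If $\mathbb E[Y^2]<\infty$, the strong law of large numbers therefore gives, almost surely,

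$$\bar\Delta=\mathbb E[T]+\frac{\mathbb E[Y^2]}{2\,\mathbb E[Y]} \tag{2}$$

when $\tau$ runs through the delivery times. The limit holds for all $\tau$, because the integral in (1) is nondecreasing and the ratio of consecutive delivery times tends to one.

### B. Characterization of Average AoI

Under policy (S), a failure changes neither the state nor the packet. The device leaves $S$ at rate $\mu p$, and always with a delivery. Hence,

$$\text{policy (S) with parameters }(\mu,p)\ \text{ is policy (I) with parameters }(\mu p,1). \tag{3}$$

The other four cases are described by two numbers. These are the probability $r$ that a transmission is followed by state $W$, and the rate $\theta$ of replacement in service:

$$r\triangleq\begin{cases}0,&\text{policy (I)},\\ 1-p,&\text{policy (W)},\end{cases}\qquad\qquad \theta\triangleq\begin{cases}\lambda,&\text{scheme WP},\\ 0,&\text{scheme WOP}.\end{cases}$$

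**Theorem 1** ([2, Theorem 1], in one formula). *Let $\lambda,\mu,k>0$ and $0<p\le1$. Under policies (I) and (W), with either scheme, the limit (1) exists almost surely and equals*

$$\bar\Delta=\underbrace{\frac1p\left(\frac{1-r}{\lambda}+\frac1k+\frac1\mu\right)}_{\mathbb E[Y]}+\underbrace{\frac{\lambda+k+\mu}{(\lambda+k)(\theta+\mu)-rk\mu}}_{\mathbb E[T]}-\frac{\lambda+k+\mu}{\lambda k+\lambda\mu+(1-r)k\mu}. \tag{4}$$

*Under policy (S), the same holds with $r=0$ and with $(\mu,p)$ replaced by $(\mu p,1)$.*

*Proof:* Given in Appendix A. ∎

Table I lists the terms of (4). The six resulting expressions are exactly equations (10)–(15) of [2].

**Table I.** The terms of (4) for each policy and scheme.

| Policy | $\mathbb E[Y]$ | $\mathbb E[T]$, WP | $\mathbb E[T]$, WOP | Subtracted term |
|---|---|---|---|---|
| (I) | $\frac1p\left(\frac1\lambda+\frac1k+\frac1\mu\right)$ | $\frac{\lambda+k+\mu}{(\lambda+k)(\lambda+\mu)}$ | $\frac1\mu+\frac1{\lambda+k}$ | $\frac{\lambda+k+\mu}{\lambda k+\lambda\mu+k\mu}$ |
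| (W) | $\frac1p\left(\frac p\lambda+\frac1k+\frac1\mu\right)$ | $\frac{\lambda+k+\mu}{(\lambda+k)(\lambda+\mu)-k\mu(1-p)}$ | $\frac{\lambda+k+\mu}{\mu(\lambda+kp)}$ | $\frac{\lambda+k+\mu}{\lambda k+\lambda\mu+k\mu p}$ |
| (S) | $\frac1\lambda+\frac1k+\frac1{\mu p}$ | $\frac{\lambda+k+\mu p}{(\lambda+k)(\lambda+\mu p)}$ | $\frac1{\mu p}+\frac1{\lambda+k}$ | $\frac{\lambda+k+\mu p}{\lambda k+(\lambda+k)\mu p}$ |

The comparison of the two schemes now needs no calculation.

**Lemma 1** ([2, Lemma 1]). *In the setting of Theorem 1, scheme WP has a strictly smaller average AoI than scheme WOP under each policy.*

*Proof:* In (4), $\theta$ occurs only in the denominator of $\mathbb E[T]$, which is positive and strictly increasing in $\theta$. ∎

## IV. Mean-Field Analysis for Dense IoT

We now turn to $\boldsymbol\pi$ itself. This section is not needed for Theorem 1. By (3), it is again enough to treat policies (I) and (W). Put $a\triangleq(1-r)\mu>0$.

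The process $\boldsymbol X(t)$ is a finite irreducible Markov chain. Its states lie in the set $\mathcal X$ of probability vectors $\boldsymbol x$ with $\gamma x_S\le1$. The moves $I\to W$, $W\to S$, $S\to I$, and $S\to W$ occur at total rates $N\lambda x_I$, $Nw(1-\gamma x_S)x_W$, $Nax_S$, and $Nr\mu x_S$, respectively. The drift $f$ of the chain is therefore

$$f_I=-\lambda x_I+ax_S,\qquad f_S=w(1-\gamma x_S)x_W-\mu x_S,\qquad f_W=-f_I-f_S. \tag{5}$$

Let $\boldsymbol X$ have the stationary law of the chain. By symmetry, the stationary distribution of one device is $\boldsymbol\pi=\mathbb E[\boldsymbol X]$. As in [2], $\bar\Delta(\boldsymbol x)$ denotes the expression of Theorem 1 at $k=w(1-\gamma x_S)$.

**Theorem 2.** *Fix $\lambda,\mu,w,\gamma>0$ and $0<p\le1$. Under policies (I) and (W), the equation $\dot{\boldsymbol x}=f(\boldsymbol x)$ has exactly one equilibrium $\boldsymbol x^*$ in $\mathcal X$. With $b\triangleq w(\lambda+a+\lambda\gamma)+\lambda\mu$, it is*

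$$x_S^*=\frac{b-\sqrt{b^2-4\lambda(\lambda+a)\gamma w^2}}{2w\gamma(\lambda+a)},\qquad x_I^*=\frac a\lambda x_S^*,\qquad x_W^*=\frac{\mu x_S^*}{w(1-\gamma x_S^*)}. \tag{6}$$

*As $N\to\infty$ with $M=N/\gamma$ an integer, each of*

$$|\boldsymbol\pi-\boldsymbol x^*|,\qquad \big|\bar\Delta(\boldsymbol\pi)-\bar\Delta(\boldsymbol x^*)\big|,\qquad \big|\mathbb E[\bar\Delta(\boldsymbol X);\,\gamma X_S<1]-\bar\Delta(\boldsymbol x^*)\big|$$

*is $O(1/N)$ under either scheme. Here, $\mathbb E[\,\cdot\,;A]$ is the expectation restricted to the event $A$. Under policy (S), the same holds after the substitution (3).*

*Proof:* Given in Appendix B. ∎

The AoI estimates in [2, Theorems 2 and 3] are written for $\mathbb E[\bar\Delta(\boldsymbol\pi)]$. Our second estimate covers the reading in which $\boldsymbol\pi$ is the distribution of one device. The third covers the reading in which it is the random vector $\boldsymbol X$. The restriction to $\gamma X_S<1$ has no effect if $\gamma<1$. It is necessary if $\gamma\ge1$, because all channels are then busy with positive probability, and in that event $k=0$ and $\bar\Delta$ is infinite.

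## V. Conclusion

We have derived the six average AoI expressions of Zhou and Saad, under their assumptions, from one renewal calculation. Policy (S) is a change of parameters, policies (I) and (W) differ only in the probability $r$, and preemption affects only the age of the delivered packet. We have also obtained the $O(1/N)$ accuracy of the mean-field approximation of the stationary distribution from one quadratic function.

## Appendix

### A. Proof of Theorem 1

By (3), we consider only policies (I) and (W). We evaluate the terms of (2).

*1) Length of a cycle:* Call a waiting period together with the following transmission a *round*. The number $J$ of rounds in a cycle is geometric with mean $1/p$. It depends only on the transmission outcomes, so it is independent of the lengths of the successive periods and of the arrivals within them.

A cycle contains $J$ idle periods under policy (I), and one under policy (W). The mean times that it spends in the three states are thus

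$$\tau_I=\frac{1-r}{\lambda p},\qquad \tau_W=\frac1{kp},\qquad \tau_S=\frac1{\mu p}. \tag{7}$$

Their sum $m\triangleq\mathbb E[Y]$ is the first term of (4).

Let $h_d$ be the mean time to the next delivery from state $d$. A cycle starts in $I$, state $I$ leads only to $W$, and state $W$ leads only to $S$. Hence,

$$h_I=m,\qquad h_W=m-\frac1\lambda,\qquad h_S=m-\frac1\lambda-\frac1k .$$

Now write $Y^2/2=\int_0^Y(Y-t)\,dt$. Given that $t<Y$ and that the state at time $t$ is $d$, the remaining time $Y-t$ has mean $h_d$, by the Markov property. Exchanging expectation and integral gives

$$\tfrac12\mathbb E[Y^2]=\tau_Ih_I+\tau_Wh_W+\tau_Sh_S . \tag{8}$$

This is finite, so (2) applies. Substituting the values above,

$$\frac{\mathbb E[Y^2]}{2m}=m-\frac1{mp}\left(\frac1{k\lambda}+\frac1{\mu\lambda}+\frac1{\mu k}\right)=m-\frac{\lambda+k+\mu}{\lambda k+\lambda\mu+(1-r)k\mu}. \tag{9}$$

*2) Age of the delivered packet:* Consider a period of exponential length $L$ with rate $\beta$, during which arrivals replace the packet at rate $\alpha\ge0$. Suppose that the initial age $Z$ of the packet has mean $z$ and is independent of $L$ and of these arrivals.

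Read the Poisson stream backward from the end of the period, extending it independently past the start. Its first point lies at a distance $B$ that is exponential with rate $\alpha$ and independent of $(L,Z)$, with $B=\infty$ if $\alpha=0$. The final age is $B$ if $B\le L$, and $L+Z$ otherwise. Its mean is

$$\mathbb E[\min(L,B)]+z\Pr[L<B]=\frac{1+\beta z}{\alpha+\beta}.$$

A round is such a period with $(\alpha,\beta)=(\lambda,k)$, followed by one with $(\alpha,\beta)=(\theta,\mu)$. Whatever its outcome, a round therefore takes the mean age $z$ to

$$F(z)=\frac{1}{\theta+\mu}\left(1+\mu\,\frac{1+kz}{\lambda+k}\right)=\frac{\lambda+k+\mu+k\mu z}{(\lambda+k)(\theta+\mu)} .$$

We claim that the last round of a cycle starts with mean age $r\,\mathbb E[T]$. Under policy (I), it starts with a new packet, and $r=0$. Under policy (W), it starts with a new packet if $J=1$. Given $J>1$, which has probability $r$, the number $J-1$ of earlier rounds has the same law as $J$. The age at the end of those rounds then has the same law as $T$, which proves the claim.

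It follows that $\mathbb E[T]=F(r\,\mathbb E[T])$. Since $\mathbb E[T]\le m<\infty$, we may solve this equation:

$$\mathbb E[T]=\frac{\lambda+k+\mu}{(\lambda+k)(\theta+\mu)-rk\mu}. \tag{10}$$

By (2), the average AoI is the sum of (9) and (10), which is (4). ∎

### B. Proof of Theorem 2

*1) Equilibrium:* The equation $f_I=0$ gives $x_I=ax_S/\lambda$. The equation $f_S=0$ then becomes

$$w(1-\gamma x_S)\Big(1-\frac{\lambda+a}{\lambda}x_S\Big)=\mu x_S,\qquad 0\le x_S\le\min\Big\{\frac1\gamma,\frac\lambda{\lambda+a}\Big\}.$$

On this interval, the left side decreases from $w$ to $0$, while the right side increases from $0$. There is thus exactly one solution, and it is interior. The equation is equivalent to $w\gamma(\lambda+a)x_S^2-bx_S+\lambda w=0$. Both roots are positive, so the solution is the smaller root. This proves (6) and shows that $k^*\triangleq w(1-\gamma x_S^*)>0$.

*2) Mean-square error:* Put $u=x_I-x_I^*$ and $v=x_S-x_S^*$, so that $x_W=x_W^*-u-v$. Subtracting $f(\boldsymbol x^*)=0$ from (5) gives the exact identities

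$$f_I=-\lambda u+av,\qquad f_S=-k^*u-(k^*+\mu+w\gamma x_W)\,v. \tag{11}$$

Let $V=k^*u^2+av^2$, and let $G$ be the generator of the chain. Below, $c$ and $C$ are positive constants independent of $N$ and $\boldsymbol x$, and $C$ may change from line to line.

Each jump changes $u$ and $v$ by at most $1/N$, and the total jump rate is at most $CN$. Hence, $GV\le2k^*uf_I+2avf_S+C/N$. On substituting (11), the terms in $uv$ cancel. Since $x_W\ge0$,

$$GV\le-2\lambda k^*u^2-2a(k^*+\mu)v^2+\frac CN\le-cV+\frac CN. \tag{12}$$

From now on, expectations are taken at $\boldsymbol x=\boldsymbol X$. Stationarity gives $\mathbb E[GV]=0$, and so $\mathbb E[V]=O(1/N)$.

*3) Error of the mean:* Stationarity also gives $\mathbb E[f_I]=\mathbb E[f_S]=0$. By (11), this means that $\mathbb E[u]=(a/\lambda)\mathbb E[v]$ and

$$\Big(\frac{k^*a}{\lambda}+k^*+\mu+w\gamma x_W^*\Big)\mathbb E[v]=w\gamma\,\mathbb E[(u+v)v].$$

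As $|(u+v)v|\le CV$, the right side is $O(1/N)$. Thus, $|\boldsymbol\pi-\boldsymbol x^*|=O(1/N)$. By (4), $\bar\Delta(\boldsymbol x)=g(x_S)$ for a function $g$ that is smooth on $x_S<1/\gamma$. The second estimate follows.

*4) The AoI at the random state:* A jump changes $V$ by at most $C(\sqrt V+1/N)/N$. Together with (12), this gives

$$G(V^2)\le 2V\,GV+\frac{CV}{N}+\frac C{N^3}\le-2cV^2+\frac{CV}N+\frac C{N^3}.$$

Taking expectations yields $\mathbb E[V^2]=O(1/N^2)$, and hence $\mathbb E[v^4]=O(1/N^2)$.

In a state of the chain with $\gamma x_S<1$, we have $k\ge w/M$. By (4) and $\mathbb E[T]\le m$, it follows that $0\le g(x_S)\le2m\le CN$. Set $g(1/\gamma)=0$, so that $\mathbb E[g(X_S)]=\mathbb E[\bar\Delta(\boldsymbol X);\,\gamma X_S<1]$. Then every state satisfies

$$\big|g(x_S)-g(x_S^*)-g'(x_S^*)v\big|\le Cv^2+CNv^4 .$$

Indeed, for $|v|\le(1/\gamma-x_S^*)/2$ this is Taylor's theorem, and for larger $|v|$ the left side is at most $CN$. Since $\mathbb E[v]$, $\mathbb E[v^2]$, and $N\,\mathbb E[v^4]$ are all $O(1/N)$, taking expectations gives the third estimate. ∎
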